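# SHARP REGRET RATES FOR INDIVIDUALIZED TREATMENT RULES BASED ON FUNCTIONAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Lv and Shi bounded the regret of a kernel-based individualized treatment rule under a margin condition with exponent $\gamma$ and a fourth moment condition on the functional predictor. Their bound is at best of order $s_n^{2(1+\gamma)/(2+\gamma)}$, where $s_n^2$ is the minimax prediction rate. Under the same assumptions we show that their rule attains $s_n^{4(1+\gamma)/(4+\gamma)}$, and that no plug-in rule linear in the outcomes does better. Among all rules, this rate is minimax optimal if and only if $\gamma\le1$ or $\gamma\ge4$. For $1<\gamma<4$ we construct a nonlinear rule that is faster by a power of $\log n$. The exact minimax order in that interval remains open. All results extend to moments of any order $q\ge4$.

*2020 Mathematics Subject Classification.* Primary: 68T05; Secondary: 62C20, 62R10.

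*Key words and phrases.* Individualized treatment rules, functional data, reproducing kernel Hilbert space, margin condition, minimax regret.

## 1. Introduction.

An individualized treatment rule (ITR) selects a treatment from a patient's measurements, which may be curves or images. Its regret is the expected outcome it loses against the best rule. A common way to bound the regret is to bound the squared prediction error and then apply a comparison inequality, as in Qian and Murphy [14]. Fan, Lv and Shi [6] did this for D-learning [13] with functional predictors. This paper improves their regret rate and determines exactly when the improved rate is optimal.

Let $\mathcal T$ be a compact subset of a Euclidean space, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal T)$. Put $L_\beta(x)=\langle\beta,x\rangle$. The predictor $X\in L^2(\mathcal T)$ has law $\rho_X$, with $\mathbb EX=0$ and $\mathbb E\|X\|^2<\infty$. The treatment $A$ is uniform on $\{-1,1\}$ and independent of $X$. The real-valued outcome is
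$$Y=L_{\mu_0}(X)+AL_{\beta_0}(X)+\epsilon,\tag{1}$$
where $\mu_0,\beta_0\in L^2(\mathcal T)$ and $\epsilon$ is independent of $(X,A)$.

With $\eta_0=L_{\beta_0}$ we have $\mathbb E[AY|X]=\eta_0(X)$. The risk $\mathcal R(f)=\mathbb E[Y|A\ne f(X)]$ is minimized by $f^*=\operatorname{sign}(\eta_0)$, where $\operatorname{sign}(0)=1$. The regret of a rule $f$ is
$$\operatorname{Reg}(f)=\mathcal R(f)-\mathcal R(f^*)=2\int|\eta_0|\,\mathbf 1\{f\ne f^*\}\,d\rho_X .$$

Fix a continuous positive semi-definite kernel $K$ on $\mathcal T$ with reproducing kernel Hilbert space $H_K$. Given an i.i.d. sample $\{(x_i,a_i,y_i)\}_{i=1}^n$ from the law $\rho$ of $(X,A,Y)$, the rule of [6] is $\operatorname{sign}(\hat\eta)$, where $\hat\eta=L_{\hat\beta}$ and
$$\hat\beta=\arg\min_{\beta\in H_K}\Big\{\frac1n\sum_{i=1}^n(L_\beta(x_i)-a_iy_i)^2+\lambda\|\beta\|_K^2\Big\}.\tag{2}$$

Let $L_K$ be the integral operator of $K$ and $L_C$ the covariance operator of $X$. Set
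$$T_0=L_K^{1/2}L_CL_K^{1/2},\qquad T_1=L_C^{1/2}L_KL_C^{1/2},\qquad \mathcal N(\lambda)=\operatorname{Tr}\big((\lambda I+T_0)^{-1}T_0\big).$$
We write $\|\cdot\|_r$ for the $L^r$ norm under $\rho$. For $q=4$ the following are the assumptions of [6], whose capacity exponent $1/(2\alpha)$ is our $p$. Assumption 3 is in the form used in the proof of [6, Proposition 2] and in [11].

**Assumption 1.** For some $C_0>0$ and $0\le\gamma<\infty$, we have $\rho_X\{0<|\eta_0|\le C_0t\}\le t^\gamma$ for all $t>0$.

**Assumption 2.** We have $\|L_C^{1/2}\mu_0\|\le c_0$, $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^4\le c_1$. For some $4\le q<\infty$ and $\kappa\ge1$, we have $\|L_\beta\|_q\le\kappa\|L_\beta\|_2$ for all $\beta\in L^2(\mathcal T)$.

**Assumption 3.** For some $0<\theta\le1/2$, we have $L_C^{1/2}\beta_0=T_1^\theta\varphi_0$ with $\|\varphi_0\|\le R$.

**Assumption 4.** For some $0<p\le1$, we have $\mathcal N(\lambda)\le c_2\lambda^{-p}$ for all $\lambda>0$.

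Let $\mathcal P$ be the class of laws satisfying (1) and Assumptions 1–4 with fixed exponents and fixed positive constants. Define
$$s_n=n^{-\frac{\theta}{2\theta+p}},\qquad r_n=s_n^{\frac{q(1+\gamma)}{q+\gamma}},\qquad \gamma_q=\frac{2q}{q-2}.$$
Fix $0<\delta<1/4$. Constants $C,c>0$ depend only on $\delta$ and the parameters of $\mathcal P$. All statements are for $n\ge n_0$, where $n_0$ depends on the same quantities.

**Theorem 1.1.** *Let $\rho\in\mathcal P$ and $\lambda=n^{-1/(2\theta+p)}$. With confidence $1-\delta$,*
$$\|\hat\eta-\eta_0\|_2^2\le Cs_n^2\qquad\text{and}\qquad\operatorname{Reg}(\operatorname{sign}(\hat\eta))\le Cr_n .$$

Let $\mathfrak M_n$ be the infimum of all $r$ for which some learning rule has regret at most $r$ with confidence $1-\delta$ under every $\rho\in\mathcal P$. Define $\mathfrak M_n^{\rm lin}$ in the same way for *linear plug-in rules*. These have the form $x\mapsto\operatorname{sign}(\sum_iW_i(x)a_iy_i)$, with weights depending arbitrarily on $x$ and $\{(x_i,a_i)\}_{i=1}^n$. They include (2) with any kernel and any $\lambda$ chosen without the outcomes.

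For lower bounds the class must be nondegenerate, so we require that
$$L_K\text{ has infinite rank},\qquad\kappa\ge2\sqrt q,\qquad C_0\le\tfrac14R(c_2/2)^{\theta/p}.\tag{3}$$

**Theorem 1.2.** *Assume (3). Then $\mathfrak M_n^{\rm lin}\ge cr_n$ for every $\gamma\ge0$. Moreover,*
$$\mathfrak M_n\ge\begin{cases}c\,r_n,&\gamma\le1\text{ or }\gamma\ge\gamma_q,\\[2pt] c\,s_n^{\,1+\frac{q-1}{q+1}\left(3-\frac2\gamma\right)},&1<\gamma<\gamma_q.\end{cases}$$

The next theorem shows that the lower bound $cr_n$ is false throughout the remaining interval.

**Theorem 1.3.** *Let $1<\gamma<\gamma_q$. There is a rule $\tilde f$, depending only on the sample, $K$, $\delta$ and the parameters of $\mathcal P$, such that for every $\rho\in\mathcal P$, with confidence $1-\delta$,*
$$\operatorname{Reg}(\tilde f)\le Cr_n(\log n)^{-c}.$$

Together the three theorems give our main result.

**Corollary 1.** *Assume (3). For every $\gamma\ge0$ we have $\mathfrak M_n^{\rm lin}\asymp r_n$, and algorithm (2) attains this rate. Furthermore, $\mathfrak M_n\asymp r_n$ if and only if $\gamma\notin(1,\gamma_q)$. For $q=4$ the exceptional interval is $(1,4)$.*

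**Remark 1.** Balancing the terms in [6, Propositions 2 and 3] gives the prediction rate $n^{-6\theta/(2\theta+2+3p)}$. This equals $s_n^2$ for $\theta=1/2$ and is slower otherwise. The regret bound of [6, Theorem 1.2] is the prediction rate raised to the power $(1+\gamma)/(2+\gamma)$.

Under polynomial eigenvalue decay, Cai and Yuan [3] showed that $s_n^2$ is the minimax prediction rate for $\theta=1/2$. Liu and Shi [11] extended the lower bound to all $\theta\le1/2$, and attained it under the fourth moment condition for $\theta>p/2$. Even with this optimal input, the comparison inequality of [6, 14] gives only $s_n^{2(1+\gamma)/(2+\gamma)}$, which is polynomially slower than $r_n$ for every $\gamma>0$. For example, when $q=\gamma=4$ and $\theta=p=1/2$, the rate $n^{-5/9}$ improves to the minimax rate $n^{-5/6}$.

**Remark 2.** The closest work on the classification side is that of Audibert and Tsybakov [1]. Theorem 1.1 combines their $L^q$ comparison argument [1, Lemma 5.2] with Assumption 2 and a prediction bound proved by standard methods. The main new results are Theorems 1.2 and 1.3.

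For binary labels and $L^q$ entropy exponent $p/\theta$, the sieve classifier of [1, Theorem 4.2] has rate exponent $q(1+\gamma)/[(2+\gamma)q+(q+\gamma)p/\theta]$. This is smaller than the exponent of $r_n$ whenever $\gamma>0$. The faster plug-in rates of [1, Section 3] and [8] rest on pointwise exponential deviation bounds, which Assumption 2 does not provide.

## 2. Preliminaries.

We write $|\cdot|$ and a dot for the Euclidean norm and inner product. Notation introduced within a proof is local to it. We use four standard facts.

**(F1)** [2, Theorem 5.1]. Suppose a class of sets has at most $\Pi$ traces on any $2m$ points, and let $P_m$ be the empirical measure of $m$ draws from $P$. With confidence $1-\delta$, every set $E$ in the class satisfies
$$\big|\sqrt{P(E)}-\sqrt{P_m(E)}\big|\le2\sqrt{\log(8\Pi/\delta)/m}.$$

**(F2)** [12, Theorem 2]. Take $m$ i.i.d. variables with variance at most $v^2$, and let $\delta'\le1/2$. The median of means with $\lceil8\log(1/\delta')\rceil\le m$ blocks estimates their mean within $Cv\sqrt{\log(1/\delta')/m}$ with confidence $1-\delta'$. Here $C$ is absolute.

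**(F3)** (Fano and Varshamov–Gilbert; see [16, Chapter 2].) For any laws $P_1,\dots,P_M,\bar P$, every test among $P_1,\dots,P_M$ errs under some $P_j$ with probability at least
$$1-\frac{\max_j\mathrm{KL}(P_j\|\bar P)+\log2}{\log M}.$$
The cube $\{-1,1\}^d$ contains at least $e^{d/8}$ points with pairwise Hamming distances at least $d/4$.

**(F4)** [17, Section 4.4]. An $m\times d$ matrix of independent uniform signs has expected operator norm at most an absolute constant times $\sqrt m+\sqrt d$.

We first bound the prediction error. The proof needs only a lower bound on the empirical covariance, an idea taken from Koltchinskii and Mendelson [9].

**Proposition 1.** *Let $\rho\in\mathcal P$, and let $U$ satisfy $\mathbb E[U|X]=\eta_0(X)$. Compute $\hat\eta$ by (2) from $m$ copies of $(X,U)$, with $U$ in place of $AY$. If $m\ge C\mathcal N(\lambda)$, then with confidence $1-\delta$,*
$$\|\hat\eta-\eta_0\|_2\le C\Big(\lambda^\theta+\|U-\eta_0\|_4\sqrt{\mathcal N(\lambda)/m}\Big).\tag{4}$$
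*Consequently, with confidence $1-\delta$, the span of the functionals $\langle L_Kx_i,\cdot\rangle$, $i\le m$, contains an element within $Cm^{-\theta/p}$ of $\eta_0$ in $L^2(\rho_X)$.*

*Proof.* Put $Z=L_K^{1/2}X$ and $T_{\mathbf x}=\frac1m\sum_iZ_i\otimes Z_i$. Then $\hat\eta(X)=\langle\hat h,Z\rangle$, where $\hat h=(\lambda I+T_{\mathbf x})^{-1}\frac1m\sum_iU_iZ_i$. As in [6], let $h_\lambda=(\lambda I+T_0)^{-1}L_K^{1/2}L_C\beta_0$ and $\eta_\lambda(X)=\langle h_\lambda,Z\rangle$. Then
$$\|\eta_\lambda-\eta_0\|_2=\|\lambda(\lambda I+T_1)^{-1}T_1^\theta\varphi_0\|\le R\lambda^\theta .$$

Consider all $h$ with $\langle(\lambda I+T_0)h,h\rangle=1$, and let $\chi(z)=\min\{z^2,\kappa^4\}$. Since $z^2-\chi(z)\le z^4/(4\kappa^4)$, Assumption 2 gives
$$\mathbb E\chi(\langle h,Z\rangle)\ge\langle T_0h,h\rangle-\tfrac14.$$
The function $\chi$ is $2\kappa^2$-Lipschitz, so symmetrization and contraction [10] give
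$$\mathbb E\sup_h\Big|\frac1m\sum_i\chi(\langle h,Z_i\rangle)-\mathbb E\chi(\langle h,Z\rangle)\Big|\le8\kappa^2\sqrt{\mathcal N(\lambda)/m}.$$
By Markov's inequality the supremum is at most $1/4$ with confidence $1-\delta/2$. On that event, $\lambda I+T_{\mathbf x}\succeq\frac12(\lambda I+T_0)$.

Next, $\hat h-h_\lambda=(\lambda I+T_{\mathbf x})^{-1}\Xi$, where $\Xi$ is the centered average of the vectors $(U_i-\eta_\lambda(x_i))Z_i$. On the event above,
$$\|\hat\eta-\eta_\lambda\|_2\le2\|(\lambda I+T_0)^{-1/2}\Xi\|.$$
Expanding in an eigenbasis of $T_0$ and using Cauchy–Schwarz and Assumption 2, we get
$$\mathbb E\|(\lambda I+T_0)^{-1/2}\Xi\|^2\le\kappa^2\|U-\eta_\lambda\|_4^2\,\mathcal N(\lambda)/m .$$
Since $\|U-\eta_\lambda\|_4\le\|U-\eta_0\|_4+\kappa R\lambda^\theta$, Markov's inequality proves (4).

For the last assertion take $U=\eta_0(X)$ and $\lambda=(Cc_2/m)^{1/p}$, and note that $\hat h$ lies in the span of the $Z_i$. $\square$

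## 3. Error analysis.

This section proves a counting bound, constructs the distributions for the lower bounds, and then derives the theorems.

The following picture explains the two thresholds. In the hardest cases the regret comes from a small subgroup of patients with unusually large predictors. When $\gamma>1$, the margin condition forces a region of low density around the decision boundary in that subgroup. When $\gamma<\gamma_q$, the sample contains enough of these patients to locate such regions.

The next proposition shows that, under a $q$-th moment bound, only $e^{o(D)}$ substantially different halfspaces in dimension $D$ have a boundary of low density. Its proof borrows four tools:

- Chow's description of a halfspace by its linear correlations [5];
- unbiased estimation by Hermite expansion, as in Cai and Low [4];
- the weak regularity argument of Frieze and Kannan [7];
- the Gaussian shift used to prove the dual Sudakov inequality [10, Section 3.3].

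**Proposition 2.** *Let $q\ge4$, let $B$ exceed a constant depending only on $q$, and let $\log D\ge B^{25q}$ and $u,\alpha\in[1/B,1]$. Let $\nu$ be a finite measure, $o$ a measurable real function, and $v$ a measurable $\mathbb R^D$-valued function with*
$$\int|v\cdot b|^q\,d\nu\le|b|^q\qquad\text{for all }b\in\mathbb R^D.\tag{5}$$
*Put $g_b=o+v\cdot b$ and*
$$\Delta_\nu(g,g')=\int|g-g'|\,\mathbf 1\{\operatorname{sign}g\ne\operatorname{sign}g'\}\,d\nu .$$
*Let $F$ be a subset of the unit ball such that $\nu\{|g_b|\le u\}\le\alpha^2u$ for all $b\in F$, and $\Delta_\nu(g_b,g_{b'})>43\alpha$ for all distinct $b,b'\in F$. Then $\log|F|\le2D/B^2$.*

*Proof.* **Step 1.** Truncation and smoothing. By (5) and Minkowski's inequality, $\int|v|^qd\nu\le D^{q/2}$. Split the space into
$$\Omega_-=\{|v|<B^{-5}\sqrt D\},\qquad\Omega_+=\{|v|>B\sqrt D\},$$
and the remaining set $\Omega$. Then $\nu(\Omega_+)\le B^{-q}\le\alpha^2$ and $\nu(\Omega)\le m:=B^{5q}$.

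Write $v'=v(x')$. By (5), $\iint|v\cdot v'|^q\,d\nu\,d\nu\le D^{q/2}$. Hölder's inequality then gives
$$\iint_{\Omega\times\Omega}|v\cdot v'|^r\,d\nu\,d\nu\le m^2D^{r/2},\qquad r=2,3,4.\tag{6}$$

Let $\Lambda=6mB^4$. Let $\psi$ be the convolution of $z\mapsto\max\{-1,\min\{1,2z/u\}\}$ with the Fejér density $(1-\cos\Lambda z)/(\pi\Lambda z^2)$. Then $\psi$ is odd, $|\psi|\le1$ and $0\le\psi'\le2/u$. Its spectrum lies in $[-\Lambda,\Lambda]$, so Bernstein's inequality gives $\|\psi^{(l)}\|_\infty\le\Lambda^l$ for all $l$.

The Fejér density has mass at most $3/(\Lambda u)$ outside $[-u/2,u/2]$. Hence $|\psi(z)|\ge1/2$ and $\psi'(z)\le6/(\Lambda u^2)$ whenever $|z|>u$. For $b\in F$ it follows that
$$\int_\Omega\psi'(g_b)\,d\nu\le2\alpha^2+B^{-2}\le3\alpha^2.\tag{7}$$

**Step 2.** Dividing $F$ into types. Let $W=(v\cdot v')^2/D$ on $\Omega\times\Omega$, so that $\iint W^2\le m^2$ by (6). For a finite partition $\mathcal G$ of $\Omega$, let $W_{\mathcal G}$ be obtained by averaging $W$ over products of cells. There is a partition with $J\le4^{m^4B^{16}}$ cells such that
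$$\Big|\iint_{E\times E'}(W-W_{\mathcal G})\Big|\le B^{-8}\qquad\text{for all measurable }E,E'\subset\Omega.\tag{8}$$
Indeed, if (8) fails for some $E,E'$, refine the partition by these two sets. This at most quadruples the number of cells and increases $\iint W_{\mathcal G}^2$ by at least $B^{-16}m^{-2}$. It can therefore happen at most $m^4B^{16}$ times.

For $b\in F$, let $\bar k_b$ be the cellwise average of $\psi'(g_b)$, taken to be zero on null cells. Round it down to a multiple of $m^{-1}B^{-3}$, and call the resulting function the *type* of $b$. Since $\log D\ge B^{25q}$, the number of types is at most
$$(2mB^4+1)^J\le\tfrac14e^{D/B^2}.$$
It suffices to show that each type is shared by at most $4e^{D/B^2}$ points of $F$.

Fix a type $k$ that occurs, and let $S=\{x\in\Omega:k(x)\le1\}$. By (7),
$$\int_\Omega k\,d\nu\le3\alpha^2,\qquad\nu(\Omega\setminus S)\le3\alpha^2.\tag{9}$$

**Step 3.** A statistic that is insensitive to Gaussian noise. Let $\xi\sim N(0,\sigma^2I_D)$ with $\sigma^2=B^2/D$. For $y\in\mathbb R^D$ define
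$$\Psi_y=\sum_{j\ge0}\frac{(-\sigma^2|v|^2/2)^j}{j!}\,\psi^{(2j)}(g_y),$$
$$\Theta(y)=\int_S(\Psi_y-k\,v\cdot y)\,v\,d\nu,\qquad\vartheta(y)=\int_S(\psi(g_y)-k\,v\cdot y)\,v\,d\nu .$$
We claim that every $b\in F$ of type $k$ satisfies
$$\mathbb E|\Theta(b+\xi)-\vartheta(b)|^2\le36B^{-4}.\tag{10}$$

Expand each $\psi^{(2j)}$ in its Taylor series at $g_b$. The double series converges absolutely by the derivative bounds. Collecting terms gives, on $\Omega$,
$$\Psi_{b+\xi}=\psi(g_b)+\psi'(g_b)\,v\cdot\xi+\Gamma,\qquad\Gamma=\sum_{l\ge2}\frac{\psi^{(l)}(g_b)(\sigma|v|)^l}{l!}\,\mathrm{He}_l\Big(\frac{v\cdot\xi}{\sigma|v|}\Big),$$
where $\mathrm{He}_l$ are the monic Hermite polynomials for $N(0,1)$. Thus
$$\Theta(b+\xi)-\vartheta(b)=\int_\Omega(\phi_1+\phi_2)(v\cdot\xi)\,v\,d\nu+\int_S\Gamma v\,d\nu,$$
with $\phi_1=\mathbf 1_S(\psi'(g_b)-\bar k_b)$ and $\phi_2=\mathbf 1_S(\bar k_b-k)$.

For any bounded $\phi$,
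$$\mathbb E\Big|\int_\Omega\phi\,(v\cdot\xi)\,v\,d\nu\Big|^2=B^2\iint\phi(x)\phi(x')W.\tag{11}$$
The function $\phi_1$ has integral zero on every cell, so for $\phi=\phi_1$ we may replace $W$ by $W-W_{\mathcal G}$. Also $|\phi_1|\le2B$. Writing its positive and negative parts as integrals of indicators and using (8), we bound (11) by $B^2\cdot4(2B)^2B^{-8}=16B^{-4}$. For $\phi=\phi_2$, the bound $|\phi_2|\le m^{-1}B^{-3}$ and (6) show that (11) is at most $B^{-4}$.

Orthogonality of the Hermite polynomials gives
$$\mathbb E[\Gamma(x)\Gamma(x')]=\sum_{l\ge2}\psi^{(l)}(g_b(x))\,\psi^{(l)}(g_b(x'))\,\frac{(\sigma^2v\cdot v')^l}{l!}.$$
On $\Omega\times\Omega$ we have $\sigma^2|v\cdot v'|\le B^4$. Hence, by (6),
$$\mathbb E\Big|\int_S\Gamma v\,d\nu\Big|^2\le\Lambda^4\sigma^4e^{\Lambda^2B^4}\iint_{\Omega\times\Omega}|v\cdot v'|^3\le\frac{\Lambda^4B^4m^2e^{\Lambda^2B^4}}{\sqrt D}\le B^{-4}.$$
The last inequality uses $\Lambda^2B^4=36B^{10q+12}$ and $\log D\ge B^{25q}$. The triangle inequality now proves (10).

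**Step 4.** Sets of large Gaussian measure. For $b\in F$ of type $k$, let
$$G_b=\Big\{y:\ |\Theta(y)-\vartheta(b)|\le\frac1B,\quad\|v\cdot(y-b)\|_{L^{2q}(\Omega_-,\nu)}\le\frac1{2B}\Big\}.$$
With $C_q$ depending only on $q$,
$$\mathbb E\int_{\Omega_-}|v\cdot\xi|^{2q}d\nu=C_q\sigma^{2q}\int_{\Omega_-}|v|^{2q}d\nu\le C_qB^{-3q}.$$
Together with (10) and Markov's inequality, this gives $\operatorname{Prob}\{b+\xi\in G_b\}\ge1/2$ for large $B$.

The likelihood ratio of $b+\xi$ with respect to $\xi$ has second moment $e^{|b|^2/\sigma^2}\le e^{D/B^2}$. By Cauchy–Schwarz,
$$\operatorname{Prob}\{\xi\in G_b\}\ge\tfrac14e^{-D/B^2}.$$
It remains to show that the sets $G_b$ are disjoint.

**Step 5.** Disjointness. Suppose that $G_b$ meets $G_{b'}$, where $b,b'\in F$ both have type $k$. Put $h=g_b-g_{b'}$, so that $\|h\|_{L^q(\nu)}\le2$. We have $|\vartheta(b)-\vartheta(b')|\le2/B$. Take the inner product with $b-b'$, and use Hölder's inequality, (9) and $k\le1$ on $S$:
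$$\int_S(\psi(g_b)-\psi(g_{b'}))\,h\,d\nu\le\frac4B+\int_Skh^2d\nu\le4\alpha+4(3\alpha^2)^{1-2/q}\le16\alpha.$$
The integrand on the left is nonnegative. Let $E$ be the set where $|g_b|>u$ and the signs of $g_b$ and $g_{b'}$ differ. We bound $\Delta_\nu(g_b,g_{b'})$ in three parts.

- On $E\cap S$ that integrand is at least $|h|/2$, so $\int_{E\cap S}|h|\,d\nu\le32\alpha$.
- On $E$ we have $|h|\ge1/B$. Also $\|h\|_{L^{2q}(\Omega_-,\nu)}\le1/B$, because $G_b$ meets $G_{b'}$. So $\int_{E\cap\Omega_-}|h|\,d\nu\le B^{2q-1}B^{-2q}\le\alpha$.
- The set $\{|g_b|\le u\}\cup\Omega_+\cup(\Omega\setminus S)$ has measure at most $5\alpha^2$. The integral of $|h|$ over it is at most $2(5\alpha^2)^{1-1/q}\le10\alpha$.

Thus $\Delta_\nu(g_b,g_{b'})\le43\alpha$, which forces $b=b'$. $\square$

We next construct the distributions for the lower bounds. Assume (3), and let $(k_j,e_j)_{j\ge0}$ be orthonormal eigenpairs of $L_K$ with $k_j>0$. Let $d$ be the largest odd integer not exceeding $ns_n^2$. For small constants $c_3,c_4>0$ and an exponent $\ell$ specified below, put
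$$\lambda_0=(c_2/2)^{1/p},\qquad\lambda_1=\dots=\lambda_d=\tfrac13\lambda_0d^{-1/p},\qquad a_0=\tfrac12R\lambda_0^\theta,$$
$$H=c_3\sqrt{d/n},\qquad w=c_4s_n^\ell,\qquad\tau=Hw^{-1/q}.$$
Let $a$ be the largest multiple of $c_3/\sqrt n$ not exceeding $a_0$.

Given $b\in\mathbb R^d$ with $|b|=H$ and $u\in[0,1/4]$, draw $(\xi_0,\xi)\in\mathbb R^{1+d}$ as follows.

- With probability $1-w$ (the *main group*), all coordinates are independent uniform signs.
- With probability $w$ (the *rare group*), $\xi_0=0$ and $\xi=w^{-1/q}\zeta$. Here $\zeta$ is uniform on $\{-1,1\}^d$ conditioned on $|b\cdot\zeta|>uH$.

Define $\rho_b$ by
$$X=\sum_{j=0}^d\sqrt{\lambda_j/k_j}\,\xi_je_j,\qquad\eta_0(X)=a\xi_0+b\cdot\xi,\qquad\mu_0=0,\qquad\epsilon\sim N(0,\sigma^2),$$
where $3\sigma^4=c_1$. We use two families.

*Family I* takes $b$ to be $\pm H$ times a coordinate vector, with $u=0$ and $\ell=q\gamma/(q+\gamma)$.

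*Family II* takes $b=c_3n^{-1/2}\omega$ for $\omega\in\{-1,1\}^d$, with
$$(\ell,u)=\begin{cases}\big(\frac{q\gamma}{q+\gamma},\ 0\big),&\gamma\le1,\\[2pt]\big(\frac q{q+1}(3-\frac2\gamma),\ \frac14s_n^{2-\ell}\big),&1<\gamma<\gamma_q,\\[2pt]\big(\frac{q\gamma}{q+\gamma},\ \frac14\big),&\gamma\ge\gamma_q.\end{cases}$$
Here $\ell<2$ in the second case and $\ell\ge2$ in the third. If $c_4$ is small in terms of $c_3$, then in all cases
$$\tau\ge s_n^{1-\ell/q},\qquad4wu\le c_4s_n^2.\tag{12}$$

**Proposition 3.** *If $c_3\le a_0$ and $c_4$ is small enough, both families lie in $\mathcal P$. Moreover, the conditioning event has probability at least $1-2u$, and $\operatorname{Cov}(\xi)\preceq3I$.*

*Proof.* A sum $\Sigma$ of $d$ independent uniform signs is odd, and it takes each value with probability at most $d^{-1/2}$. Hence
$$\operatorname{Prob}\{|\Sigma|\le z\sqrt d\}\le2z,\qquad z\ge0.\tag{13}$$
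This proves the claim about conditioning for Family II. In Family I the conditioning is vacuous.

Conditioning therefore at most doubles the expectation of a nonnegative function, so $\operatorname{Cov}(\xi)\preceq(1+2w^{1-2/q})I\preceq3I$. By symmetry $\mathbb EX=0$. A linear form in $(\xi_0,\xi)$ with unit coefficient vector has second moment at least $1/2$. By Khintchine's inequality its $q$-th absolute moment is at most $3q^{q/2}$. Since $3^{1/q}\sqrt{2q}\le2\sqrt q$, Assumption 2 holds.

The operator $T_0$ is block diagonal. It is at most $\lambda_0$ on $e_0$, at most $3\lambda_1$ on the span of $e_1,\dots,e_d$, and zero elsewhere. Since $z/(1+z)\le z^p$,
$$\mathcal N(\lambda)\le\big(\lambda_0^p+d(3\lambda_1)^p\big)\lambda^{-p}=c_2\lambda^{-p}.$$
Next, $\beta_0=L_K^{1/2}h_0$ with $h_0=a\lambda_0^{-1/2}e_0+\lambda_1^{-1/2}\sum_{j=1}^db_je_j$. The singular value decomposition of $L_C^{1/2}L_K^{1/2}$ gives $L_C^{1/2}\beta_0=T_1^\theta\varphi_0$, with
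$$\|\varphi_0\|^2\le\|T_0^{1/2-\theta}h_0\|^2\le\lambda_0^{-2\theta}\big(a^2+3H^2d^{2\theta/p}\big)\le\lambda_0^{-2\theta}(a_0^2+3c_3^2)\le R^2.$$
So Assumptions 3 and 4 hold.

For Assumption 1, it suffices that each group contributes at most $\frac12(t/C_0)^\gamma$ to $\rho_X\{0<|\eta_0|\le t\}$ when $0<t\le C_0$. Note that $C_0\le a_0/2$ by (3).

In Family I the main group has $|\eta_0|\ge a-H>C_0$. The rare group contributes $w\mathbf 1\{t\ge\tau\}$, which is at most $c_4t^\gamma$ by (12).

In the main group of Family II, $\eta_0$ is a multiple of $c_3/\sqrt n$, so only $t\ge c_3/\sqrt n$ matters. By Hoeffding's inequality, $|\eta_0|\le C_0$ has probability at most $2\exp(-(a-C_0)^2/(2H^2))$ in this group. This decays faster than any power of $n$.

By (13), the rare group of Family II contributes at most
$$w\min\{1,4t/\tau\}\,\mathbf 1\{t>u\tau\}.$$
This is at most $4^\gamma c_4t^\gamma$ in each of the three cases. For $\gamma\le1$ and for $\gamma\ge\gamma_q$, bound it by $w(4t/\tau)^\gamma$ and use (12). For $1<\gamma<\gamma_q$, bound it by $4wu\,(t/(u\tau))^\gamma$, and use $4wu=c_4s_n^2$ and $u\tau\ge\frac14s_n^{2/\gamma}$. Taking $c_4$ small completes the proof. $\square$

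**Proof of Theorem 1.1.** The first bound is (4) with $U=AY$, since $\|AY-\eta_0\|_4\le\kappa c_0+c_1^{1/4}$. Wherever the signs of $\hat\eta$ and $\eta_0$ differ, $|\eta_0|\le|\hat\eta-\eta_0|$. Separating the set $\{|\eta_0|\le t\}$ from its complement gives
$$\operatorname{Reg}(\operatorname{sign}(\hat\eta))\le2t(t/C_0)^\gamma+2t^{1-q}\|\hat\eta-\eta_0\|_q^q .$$
By Assumption 2, $\|\hat\eta-\eta_0\|_q\le Cs_n$. Take $t=s_n^{q/(q+\gamma)}$. $\square$

**Proof of Theorem 1.2.** By (12), $w\tau\ge c_4s_n^{1+\ell(1-1/q)}$, which is the asserted order in every case. We show that each rule has regret at least $cw\tau$ with probability at least $1/4$ under some member of the relevant family.

**Step 1.** Linear plug-in rules. Use Family I, whose members all have the same $\rho_X$. Let $\Xi$ be the $n\times d$ matrix whose rows are the sampled vectors $\xi$. Applying (F4) to the two groups separately,
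$$\mathbb E\|\Xi\|\le C(\sqrt n+\sqrt d)+Cw^{-1/q}(\sqrt{nw}+\sqrt d)\le C'\sqrt n .$$
Here $C'$ is absolute for large $n$, because $w^{-1/q}\sqrt{d/n}\to0$.

Fix a point $x$ of the rare group and condition on $\{(x_i,a_i)\}$. Write $W=(W_i(x))_i$. Under the two laws with $b_j=\pm H$, the optimal treatments at $x$ are opposite. The score $\sum_iW_i(x)a_iy_i$ is Gaussian with variance $\sigma^2|W|^2$, and its two means differ by $2H(\Xi^\top W)_j$. The total variation distance between its two laws is thus at most $H|(\Xi^\top W)_j|/(\sigma|W|)$, and it is zero if $W=0$.

The average of these distances over $j$ is at most $c_3\|\Xi\|/(\sigma\sqrt n)$. For small $c_3$ this has expectation at most $1/4$. Averaging also over $x$, we find a member of the family under which the expected misassigned fraction of the rare group is at least $3/8$. That fraction is then at least $1/8$ with probability at least $1/4$. In that event the regret is at least $w\tau/4$.

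**Step 2.** Arbitrary rules. Use Family II, with $\omega$ restricted to the subset of the cube given by (F3). For distinct $\omega,\omega'$ and an unconditioned sign vector $\zeta$, write
$$\omega\cdot\zeta=\Sigma_1+\Sigma_2,\qquad\omega'\cdot\zeta=\Sigma_1-\Sigma_2.$$
Here $\Sigma_1$ and $\Sigma_2$ are independent sums of signs, and $\Sigma_2$ has at least $d/4$ terms. By Chebyshev's inequality and the central limit theorem, the event $\{|\Sigma_1|\le2\sqrt d,\ \Sigma_2>3\sqrt d\}$ has probability at least an absolute constant $c_*>0$ for large $d$.

The points of this event survive both conditionings. At them $\eta_0>\tau$ under $\omega$, and $\eta_0<-\tau$ under $\omega'$. The two regrets of any rule therefore sum to at least $2c_*w\tau$. So a rule with regret below $c_*w\tau$ identifies $\omega$.

Let $\bar\rho$ be defined like $\rho_b$, but with $b=0$ and no conditioning. Proposition 3, the inequality $-\log(1-2u)\le4u$ and (12) give
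$$n\,\mathrm{KL}(\rho_b\|\bar\rho)\le4nwu+\frac{3nH^2}{2\sigma^2}\le\Big(2c_4+\frac{3c_3^2}{2\sigma^2}\Big)d\le\frac d{32}$$
for small $c_3,c_4$. By (F3), identification fails with probability at least $1/2$ under some $\omega$. $\square$

**Proof of Theorem 1.3.** Write $P=\rho_X$, $t=s_n^{q/(q+\gamma)}$ and $w=t^\gamma$. Then
$$(s_n/t)^q=w,\qquad r_n=tw=s_nw^{1-1/q}.$$
With $N=q+p/\theta$, set
$$u=(\log n)^{-\frac1{26qN}},\quad B=u^{-N},\quad D=\lceil u^{-2p/\theta}ns_n^2\rceil+1,\quad\tau=3ut,\quad\zeta^2=\frac{D\log n}n.$$
The condition $\gamma<\gamma_q$ is equivalent to $q\gamma/(q+\gamma)<2$. Hence
$$\zeta^2\le n^{-c}w.\tag{14}$$

Split the sample into three parts of size $\lfloor n/3\rfloor$. We use four random events, each with failure probability at most $\delta/4$, and work on their intersection. If some choice below is impossible, set $\tilde f=1$.

**Step 1.** Reduction to finite dimension. Compute $\hat\eta$ from the first part, as in Theorem 1.1. Let $V$ be spanned by $\hat\eta$ and the functionals $\langle L_Kx_i,\cdot\rangle$ for $i<D$, as in Nyström subsampling [15]. Let $g_*\in V$ be an $L^2(P)$ projection of $\eta_0$ onto $V$. The two assertions of Proposition 1 and Assumption 2 give
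$$\|g_*-\hat\eta\|_2\le\|\eta_0-\hat\eta\|_2\le Cs_n,\qquad\|g_*-\eta_0\|_q\le Cu^2s_n.\tag{15}$$
If $|g_*-\tau|\le ut$, then either $ut\le\eta_0\le5ut$ or $|g_*-\eta_0|>ut$. Since $\gamma<q$,
$$P\{|g_*-\tau|\le ut\}\le Cu^\gamma w+Cu^qw\le Cu^\gamma w.\tag{16}$$
We threshold at $\tau$ because Assumption 1 allows $\eta_0$ to have an atom at zero.

**Step 2.** A substitute for the unknown design. We use a minimum distance construction in the manner of Yatracos [18]. Let $\mathcal C$ consist of the Boolean combinations of at most four sets $\{g\ge z\}$, with $g\in V$ and $z\in\mathbb R$. By Sauer's lemma and (F1), the empirical measure $\hat P$ of the second part satisfies
$$\sup_{E\in\mathcal C}\Big|\sqrt{P(E)}-\sqrt{\hat P(E)}\Big|\le C_1\zeta .$$
Choose a probability measure $Q$, on the $\sigma$-algebra generated by $V$, that satisfies this inequality in place of $P$ and also
$$\|g\|_{L^q(Q)}\le\kappa\|g\|_{L^2(Q)}<\infty\qquad\text{for all }g\in V.$$
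Such a measure exists, because $P$ qualifies. For every $E\in\mathcal C$,
$$|P(E)-Q(E)|\le C\zeta,\qquad P(E)\le2Q(E)+C\zeta^2,\qquad Q(E)\le2P(E)+C\zeta^2.\tag{17}$$

If $g\in V$ and $\max\{\|g\|_2,\|g\|_{L^2(Q)}\}=1$, integrating the tails of $g^2$ gives
$$|\mathbb E_Pg^2-\mathbb E_Qg^2|\le\int_0^\infty\min\{C\zeta,\kappa^4z^{-2}\}\,dz\le C\zeta^{1/2}.$$
So the two $L^2$ norms on $V$ agree within a factor of 2. By polarization,
$$|\mathbb E_P[gg']-\mathbb E_Q[gg']|\le C\zeta^{1/2}\|g\|_2\|g'\|_2,\qquad g,g'\in V.\tag{18}$$

**Step 3.** A short list of candidate rules. Let
$$\mathcal F=\big\{g\in V:\ \|g-\hat\eta\|_{L^2(Q)}\le C_2s_n,\quad Q\{|g-\tau|\le ut\}\le C_2u^\gamma w\big\}.$$
By (14)–(18), $g_*\in\mathcal F$ for a large enough constant $C_2\ge1$. Put $\alpha=C_2\sqrt\kappa\,u^{(\gamma-1)/2}$. Choose a largest family $g_1,\dots,g_M$ in $\mathcal F$ with
$$\Delta_Q(g_i-\tau,g_j-\tau)>43\kappa C_2\alpha r_n\qquad\text{for }i\ne j.$$

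To bound $M$, let $\phi$ list an $L^2(Q)$-orthonormal basis of $V$, padded with zeros to length $D$. Each $g\in\mathcal F$ equals $\hat\eta+C_2s_n\,\phi\cdot b$ $Q$-almost everywhere, for some $|b|\le1$. Apply Proposition 2 with
$$\nu=\frac Qw,\qquad v=\frac{w^{1/q}\phi}\kappa,\qquad o=\frac{\hat\eta-\tau}{\kappa C_2t},$$
and with $u/(\kappa C_2)$ in place of $u$. Then $o+v\cdot b=(g-\tau)/(\kappa C_2t)$, and the moment, low density and separation hypotheses hold by construction. For large $n$, both $u/(\kappa C_2)$ and $\alpha$ lie in $[1/B,1]$, and $B^{25q}=(\log n)^{25/26}\le\log D$. We obtain
$$\log(4M/\delta)\le CD/B^2\le Cu^{2q}ns_n^2.\tag{19}$$

Put $f_j=\operatorname{sign}(g_j-\tau)$ and $f_\circ=\operatorname{sign}(g_*-\tau)$. By maximality of the family, some $j$ satisfies
$$\mathbb E_Q[(g_*-\tau)(f_\circ-f_j)]\le2\Delta_Q(g_*-\tau,g_j-\tau)\le C\alpha r_n.\tag{20}$$

**Step 4.** Selecting a candidate. Let $h_j\in V$ be an $L^2(Q)$ projection of $f_j-f_1$ onto $V$. By the definition of $\mathcal F$,
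$$Q\{f_j\ne f_1\}\le Q\{|g_1-\tau|\le ut\}+Q\{|g_j-g_1|>ut\}\le Cu^{-q}w.$$
Apply Hölder's inequality to $\mathbb E_Qh_j^2=\mathbb E_Q[h_j(f_j-f_1)]$, and use the moment condition on $Q$. This gives
$$\|h_j\|_2\le2\|h_j\|_{L^2(Q)}\le Cu^{1-q}w^{1-1/q}.\tag{21}$$

Let $\hat m_j$ be the median of means of $(AY-\hat\eta(X))h_j(X)$ over the third part, with $\delta'=\delta/(4M)$ in (F2). Given the first two parts, this variable has mean
$$\mathbb E_P[(\eta_0-\hat\eta)h_j]=\mathbb E_P[(g_*-\hat\eta)h_j].$$
Its variance is at most $\|AY-\hat\eta\|_4^2\|h_j\|_4^2\le C\|h_j\|_2^2$. By (15) and (18), its mean is within $C\zeta^{1/2}s_n\|h_j\|_2$ of
$$\mathbb E_Q[(g_*-\hat\eta)h_j]=\mathbb E_Q[(g_*-\hat\eta)(f_j-f_1)].$$

Define the scores $\hat v_j=\mathbb E_Q[(\hat\eta-\tau)(f_j-f_1)]+\hat m_j$. By (F2), (14), (19) and (21), simultaneously for all $j$,
$$\big|\hat v_j-\mathbb E_Q[(g_*-\tau)(f_j-f_1)]\big|\le C(u^q+\zeta^{1/2})\,s_nu^{1-q}w^{1-1/q}\le Cur_n .$$
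Let $\hat\jmath$ maximize $\hat v_j$, and define $\tilde f=f_{\hat\jmath}$. With $S=\{\tilde f\ne f_\circ\}$, the last bound and (20) give
$$2\,\mathbb E_Q[|g_*-\tau|\mathbf 1_S]=\mathbb E_Q[(g_*-\tau)(f_\circ-\tilde f)]\le C(u+\alpha)r_n.\tag{22}$$

All choices above are subject to Borel conditions, since rational coefficients suffice in the supremum over $\mathcal C$. The Jankov–von Neumann selection theorem therefore allows them to be made universally measurable.

**Step 5.** Bounding the regret. For $z>0$, the set $S_z=S\cap\{|g_*-\tau|>z\}$ belongs to $\mathcal C$. It is contained in $\{|g_*-g_{\hat\jmath}|>z\}$, whose $P$-measure is at most $(Cs_n/z)^q$. Hence (17) gives
$$P(S_z)\le2Q(S_z)+C\min\{\zeta^2,(s_n/z)^q\}.$$
Integrating over $z$ and using (14) and (22), we get
$$\mathbb E_P[|g_*-\tau|\mathbf 1_S]\le C(u+\alpha)r_n+Cs_n\zeta^{2(1-1/q)}\le C(u+\alpha)r_n.\tag{23}$$

Now split the regret into three parts.

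- The set $\{|\eta_0|\le6ut\}$ contributes at most $Cu^{1+\gamma}r_n$, by Assumption 1.
- The set where $|\eta_0|>6ut$ and $|g_*-\eta_0|>|\eta_0|/4$ contributes at most $C(ut)^{1-q}\|g_*-\eta_0\|_q^q\le Cu^{1+q}r_n$, by (15).
- Elsewhere $|g_*-\tau-\eta_0|\le\frac34|\eta_0|$. There $f_\circ=f^*$ and $|\eta_0|\le4|g_*-\tau|$, so (23) applies.

Therefore $\operatorname{Reg}(\tilde f)\le Cu^{\min\{1,(\gamma-1)/2\}}r_n$. Since $\gamma>1$ and $u$ is a negative power of $\log n$, the theorem follows. $\square$

## 4. Discussions.

We have determined the worst-case regret rate of the RKHS D-learning rule for every margin exponent, and shown that it is minimax optimal exactly when $\gamma\notin(1,\gamma_q)$. Several questions remain.

First, we have not found the order of $\mathfrak M_n$ inside the interval. For $q=4$ and $1<\gamma<4$, our results give
$$c\,r_n\,s_n^{\frac{6(\gamma-1)(4-\gamma)}{5\gamma(4+\gamma)}}\le\mathfrak M_n\le Cr_n(\log n)^{-c}.$$
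We do not know whether a polynomial improvement over $r_n$ is possible there.

Second, the rule of Theorem 1.3 is a theoretical construction. It uses the parameters of $\mathcal P$, requires a very large $n_0$, and is not computationally efficient. A practical and adaptive method that exploits low density near the decision boundary would be of interest.

Third, our arguments need at least four moments, and the case $2<q<4$ is left open.
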